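\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\def\Th{\Theta}
\def\al{\alpha}
\def\bt{\beta}
\def\de{\delta}
\def\ep{\varepsilon}
\def\bi{{\mathbf i}}
\def\N{{\mathbb N}}
\def\E{{\mathbb E}}
\def\V{{\mathcal V}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Sharp orders of nonlinear tensor product approximation in $L_p$ and in the uniform norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider periodic functions of $d$ variables with bounded mixed derivative and approximate them by sums of $M$ products of univariate functions. For the class $W^r_2$ we prove that the best error in $L_p$, $2<p\le\infty$, has the order $M^{-rd/(d-1)}$ whenever $r>(d-1)/(2d)$ and the class is contained in $L_p$. Bazarkhanov and Temlyakov obtained the upper bound with an additional logarithmic factor, for $p<\infty$ and $r>(d-1)/d$. For $p>2d$ our result covers every $r$ for which the problem makes sense, and we prove the same for all classes $W^r_q$, $q\ge2$. For $d=2$ we show that the order changes below our threshold. The upper bounds are attained by a deterministic greedy-type method, which answers a question of Bazarkhanov and Temlyakov.
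\end{abstract}

\section{Introduction}

Let $d\ge2$. The rank of a function $g(x_1,\dots,x_d)$ is the least number of products $u^1(x_1)\cdots u^d(x_d)$ whose sum is $g$. The errors of best multilinear approximation of a function $f$ and of a class $F$ are
$$
\Th_M(f)_p:=\inf_{\rank g\le M}\|f-g\|_p,\qquad \Th_M(F)_p:=\sup_{f\in F}\Th_M(f)_p ,
$$
where the factors $u^i$ are arbitrary elements of $L_p$. All functions are real-valued. We are mainly concerned with the classes of $2\pi$-periodic functions
$$
W^r_q:=\{F_r\ast\varphi:\ \|\varphi\|_q\le1\},\qquad
F_r(x):=\prod_{j=1}^d\Big(1+2\sum_{l=1}^\infty l^{-r}\cos(lx_j-\pi r/2)\Big),
$$
where $r>0$ and the measure on the torus is normalized. For $1<q<p<\infty$ the class $W^r_q$ lies in $L_p$ if and only if $r\ge1/q-1/p$. For $1<q<p=\infty$ the condition is $r>1/q$. Throughout the paper
$$
\al:=\frac d{d-1},\qquad \bt:=\frac12-\frac1p,
$$
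and the constants in $\ll$ and $\asymp$ may depend on $d,p,q,r$.

We recall the known results. For $d=2$ and sufficiently large $r$ the orders of $\Th_M(W^r_q)_p$ were found by Temlyakov \cite{T87}. In particular, the order is $M^{-2r}$ if $2\le q\le p\le\infty$ and $r>1$. For arbitrary $d$ he proved in \cite{T88} that $\Th_M(W^r_2)_2\ll M^{-rd/(d-1)}$. Malykhin \cite{M} established the lower bound
\begin{equation}\label{1.1}
\Th_M(W^r_\infty)_1\gg M^{-\frac{rd}{d-1}},\qquad r>0,
\end{equation}
and thereby settled the case $p\le2\le q$. For $p>2$ and $d\ge3$ the best estimate we know of is due to Bazarkhanov and Temlyakov (Theorem 1.1 of \cite{BT}, as refined at the end of that paper):
\begin{equation}\label{1.2}
\Th_M(W^r_2)_p\ll\left(\frac M{(\log M)^{d-2}}\right)^{-\frac{rd}{d-1}},\qquad 2\le p<\infty,\quad r>\frac{d-1}d.
\end{equation}
Their proof of (\ref{1.2}) does not give a method of approximation. The two greedy methods studied in \cite{BT} lose $\bt/(d-1)$ in the exponent, and the authors ask for a constructive way to reach near best approximation.

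Our main result removes the logarithm from (\ref{1.2}), widens the range of $r$, and includes the uniform norm.

\begin{Theorem}\label{T1.1}
Let $2<p<\infty$, $r\ge\frac12-\frac1p$ and $r>\frac{d-1}{2d}$, or let $p=\infty$ and $r>\frac12$. Then
$$
\Th_M(W^r_2)_p\asymp M^{-\frac{rd}{d-1}}.
$$
The upper bound is provided by a constructive greedy-type method.
\end{Theorem}

The same order holds for other values of $q$.

\begin{Theorem}\label{T1.2}
The relation $\Th_M(W^r_q)_p\asymp M^{-\frac{rd}{d-1}}$ holds in each of the following cases:

{\rm(a)} $1\le p\le q\le\infty$, $r>0$;

{\rm(b)} $2\le q<p<\infty$, $r\ge\frac1q-\frac1p$ and $r>\frac{d-1}{2d}\cdot\frac{1/q-1/p}{1/2-1/p}$;

{\rm(c)} $2\le q<p=\infty$, $r>\frac1q$.
\end{Theorem}

If $p>2d$, the second condition on $r$ in (b) follows from the first. Thus, for $q\ge2$ and $2d<p\le\infty$, the order is found for \emph{all} $r>0$ such that $W^r_q\subset L_p$. For $q<p<\infty$ this includes $r=1/q-1/p$, where the embedding is not compact.

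The case $p=\infty$ rests on a discrete result. A tensor is a real array $a$ of some size $n_1\times\dots\times n_d$. We treat it as a function of $d$ discrete variables with the counting measure, so that its rank is the usual (canonical) tensor rank.

\begin{Theorem}\label{T1.3}
Let $2\le q\le p\le\infty$ and $p>2d$. Then
$$
\sup_{\|a\|_{\ell_q}\le1}\Th_M(a)_{\ell_p}\asymp (M+1)^{-\frac d{d-1}\left(\frac1q-\frac1p\right)},\qquad M=0,1,\dots,
$$
where the supremum is over tensors of all sizes $n_1\times\dots\times n_d$.
\end{Theorem}

Earlier bounds for entrywise low rank approximation were obtained by random embeddings, see \cite{SS} for matrices and \cite{Bu} for the tensor train format. They are stated in terms of factorization norms and contain the logarithm of the size.

For small $p$ a restriction on $r$ beyond the embedding condition is necessary (see Remark \ref{R2.1}). For $d=2$ the threshold $\frac{d-1}{2d}=\frac14$ cannot be lowered, because the following rate is slower than $M^{-2r}$.

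\begin{Theorem}\label{T1.4}
Let $d=2$, $2<p<4$ and $\bt\le r<1/4$. Then
$$
\Th_M(W^r_2)_p\asymp M^{-\frac p2(2r-\bt)}.
$$
\end{Theorem}

For $d\ge3$ we do not know the order of $\Th_M(W^r_2)_p$ when $2<p\le2d$ and $\bt\le r\le\frac{d-1}{2d}$. We also leave aside the case $q<\min(2,p)$ and the point $r=1/4$ for $d=2$, $p\le4$.

Let us indicate the idea of the proof. In \cite{BT} a function is split into dyadic frequency blocks, and each block is treated by induction on $d$, the terms being distributed among its slices according to their norms. We use the norms of slices to define the blocks themselves. In each variable, an index is assigned a level according to both its frequency and the norm of the corresponding slice of the coefficient tensor. Each resulting block is an average of products with well controlled norms, so Maurey's empirical method applies to it directly. The logarithm disappears because blocks that are far from cubic have additional geometric decay.

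Section 2 contains the lower bounds. The upper bounds for $2\le q<p<\infty$ are proved in Section 3. Section 4 treats tensors and the remaining cases. In Section 5 we discuss the resulting method.

\section{The lower bounds}

Since $W^r_\infty\subset W^r_q$ and $\|\cdot\|_1\le\|\cdot\|_p$, the lower bounds in Theorems \ref{T1.1} and \ref{T1.2} follow from (\ref{1.1}), which is contained in \cite[Theorem 3]{M}.

For Theorem \ref{T1.3} we use the following consequence of \cite[Statement 3.2]{M}. There is $c=c(d)>0$ such that for each $n$ some $n\times\dots\times n$ tensor $a$ with entries $\pm1$ satisfies
$$
\|a-b\|_{\ell_1}\ge cn^d\quad\text{whenever}\quad\rank b\le cn^{d-1}.
$$
Then $\|a-b\|_{\ell_p}\ge cn^{d/p}$ by H\"older's inequality, while $\|a\|_{\ell_q}=n^{d/q}$. Taking the least $n$ with $cn^{d-1}\ge M+1$, we get the required bound.

The next lemma gives the lower bound in Theorem \ref{T1.4}.

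\begin{Lemma}\label{L2.1}
Let $d\ge2$, $2<p<\infty$ and $r\ge\bt$. Then $\Th_M(W^r_2)_p\gg M^{-\frac p2(2r-\bt)}$.
\end{Lemma}
\begin{proof}
Let $K(x):=\sum_{|l|\le N}e^{il(x_1-x_2)}$. By Parseval's identity, $cN^{-2r-1/2}K\in W^r_2$ with some $c>0$. Averaging an approximant over $x_3,\dots,x_d$ increases neither its rank nor the error, so we may assume that $d=2$.

Let $\rank g\le M$, and let $g=\sum_{j\le M}\lambda_ju_j(x_1)v_j(x_2)$ be its Schmidt expansion, with orthonormal systems $\{u_j\}$ and $\{v_j\}$. Since $K$ is the kernel of an orthogonal projection,
\begin{equation}\label{2.1}
|\langle K,g\rangle|\le\sum_j|\lambda_j|\le M^{1/2}\|g\|_2\le M^{1/2}\|g\|_p.
\end{equation}
The classical estimates for the Dirichlet kernel give $\|K\|_p\asymp N^{1-1/p}$ and $\|K\|_{p'}\asymp N^{1/p}$, where $1/p+1/p'=1$. Suppose that $\|K-g\|_p\le c_1N^{1-1/p}$ with a small $c_1=c_1(p)>0$. Then
$$
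\langle K,g\rangle\ge2N+1-\|K\|_{p'}\|K-g\|_p\ge N,\qquad\|g\|_p\ll N^{1-1/p},
$$
and (\ref{2.1}) implies $N\le C(p)M^{p/2}$. Hence for $N:=[C(p)M^{p/2}]+1$ we have $\Th_M(K)_p\ge c_1N^{1-1/p}$. Therefore $\Th_M(W^r_2)_p\gg N^{-2r+\bt}$.
\end{proof}

\begin{Remark}\label{R2.1}
If $2<p<2\al$ and $r\ge\bt$ is close to $\bt$, then $\frac p2(2r-\bt)<\al r$. So in every dimension the embedding condition alone is not sufficient for the conclusion of Theorem \ref{T1.1}.
\end{Remark}

\section{Upper bounds. Proof of Theorem \ref{T1.1} for $p<\infty$}

We first work in $L_p(\Omega^d)$, where $\Omega$ is a $\sigma$-finite measure space. Later $\Omega$ will be the circle or $\N$. For $k\in\N_0^d$ put
$$
\nu(k):=\|k\|_1-\|k\|_\infty,\qquad\Delta(k):=\|k\|_\infty-\|k\|_1/d\ge0,
$$
so that $\nu(k)+\Delta(k)=\|k\|_1/\al$. The first lemma distributes the terms among blocks without a logarithmic loss.

\begin{Lemma}\label{L3.1}
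Let $1\le p\le\infty$ and $0\le\gamma<\al r$. Suppose that functions $f_k$, $k\in\N_0^d$, satisfy $\rank f_k\le B2^{\nu(k)}$ and
\begin{equation}\label{3.1}
\Th_m(f_k)_p\le B2^{-r\|k\|_1}\left(\frac{2^{\|k\|_1/\al}}{m+1}\right)^\gamma,\qquad m=0,1,\dots.
\end{equation}
Then the series $f=\sum_kf_k$ converges absolutely in $L_p$, and
$$
\Th_M(f)_p\le C(B,d,r,\gamma)(M+1)^{-\al r},\qquad M=0,1,\dots.
$$
\end{Lemma}
\begin{proof}
Convergence follows from (\ref{3.1}) with $m=0$. Put $\eta:=\al r-\gamma>0$. For $n\in{\mathbb Z}$ let $D(k):=|\nu(k)-n|+\Delta(k)$. We claim that, uniformly in $n$,
\begin{equation}\label{3.2}
\sum_k2^{-\ep D(k)}\le C(\ep,d),\qquad\ep>0.
\end{equation}
Indeed, let $w:=(\|k\|_\infty-k_j)_{j=1}^d\in\N_0^d$. Then $\Delta(k)=\|w\|_1/d$ and $\nu(k)=(d-1)\|k\|_\infty-\|w\|_1$. Thus $k$ is determined by the pair $(\nu(k),w)$, and the sum in (\ref{3.2}) is at most $\sum_{l\in\mathbb Z}2^{-\ep|l|}\sum_w2^{-\ep\|w\|_1/d}$.

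Define
$$
m_k:=[2^{n-\kappa D(k)}],\qquad\kappa:=\frac\eta{2(\gamma+2\eta)}.
$$
By (\ref{3.2}), $\sum_km_k\le C_02^n$. Let $n$ be the largest integer with $C_02^n<M+1$. Then $\sum_km_k\le M$ and $2^n\asymp M+1$.

We write $\nu,\Delta,D$ for the values at $k$. The right side of (\ref{3.1}) equals $B2^{-\eta(\nu+\Delta)}(m+1)^{-\gamma}$. For $\nu\ge n$ this gives
$$
\Th_{m_k}(f_k)_p\ll2^{-\eta(n+D)}2^{-\gamma(n-\kappa D)}\le2^{-\al rn}2^{-\eta D/2}.
$$
Let $\nu<n$. If $m_k\ge B2^\nu$, then $f_k$ is represented exactly. Otherwise $2^\nu/(m_k+1)\gg1$, and we may multiply the bound by the power $2\eta$ of this ratio:
\begin{align*}
\Th_{m_k}(f_k)_p&\ll2^{\eta(\nu-\Delta)}(m_k+1)^{-\gamma-2\eta}\\
&\le2^{\eta(n-D)}2^{-(\gamma+2\eta)(n-\kappa D)}=2^{-\al rn}2^{-\eta D/2}.
\end{align*}
It remains to use $\Th_M(f)_p\le\sum_k\Th_{m_k}(f_k)_p$ and (\ref{3.2}).
\end{proof}

The next lemma is known. It is the greedy form of Maurey's empirical method (see \cite{P} and \cite{DGDS}). We include the proof to specify the algorithm.

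\begin{Lemma}\label{L3.2}
Let $2\le p<\infty$. Let $g$ be a random element of $L_p$ with finitely many values, $f=\E g$ and $\E\|g\|_p^2\le A^2$. Put $R_0:=0$. For $l\ge1$ choose, among the values of $g$, an element $g_l$ that minimizes the norm of $R_l:=R_{l-1}+f-g_l$. Then $\|f\|_p\le A$ and
$$
\Big\|f-\frac1m\sum_{l=1}^mg_l\Big\|_p\le(8p)^{1/2}Am^{-1/2},\qquad m\ge1.
$$
\end{Lemma}
\begin{proof}
The first claim follows from convexity. For $p\ge2$ one has (see \cite{BCL})
$$
\|u+v\|_p^2+\|u-v\|_p^2\le2\|u\|_p^2+2(p-1)\|v\|_p^2.
$$
Take $u=R_{l-1}$ and $v=f-g$. Then $\E\|v\|_p^2\le4A^2$, and $\E\|u-v\|_p^2\ge\|u\|_p^2$ because $\E v=0$. Hence
$$
\|R_l\|_p^2\le\E\|u+v\|_p^2\le\|R_{l-1}\|_p^2+8pA^2.
$$
So $\|R_m\|_p^2\le8pA^2m$, which is the second claim.
\end{proof}

For the rest of this section $2<p<\infty$. Consider a system $\{\psi_i\}_{i=1}^\infty\subset L_p(\Omega)$ such that
\begin{equation}\label{3.3}
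\Big\|\sum_{i\in E}|\psi_i|\Big\|_p\ll|E|^{1/p}\quad\text{for all finite }E\subset\N.
\end{equation}
This property is familiar from Temlyakov's work \cite{T98} on the Haar basis. Let $c^*_l$ be the nonincreasing rearrangement of the numbers $|c_i|$, $i\in E$. Summation by parts and (\ref{3.3}) give $\|\sum_{i\in E}c_i\psi_i\|_p\ll\sum_{l\le|E|}c_l^*l^{1/p-1}$. Fix an even integer $p_1>p$. Using $c^*_l\le l^{-1/u}\|c\|_{\ell_u}$ with $u=p_1$ and with $u=2$, we obtain
\begin{equation}\label{3.4}
\Big\|\sum_{i\in E}c_i\psi_i\Big\|_p\ll|E|^{1/p-1/p_1}\|c\|_{\ell_{p_1}},\qquad
\Big\|\sum_{i\in E}c_i\psi_i\Big\|_p\ll\|c\|_{\ell_2}.
\end{equation}

The following decomposition is the main step of the proof.

\begin{Lemma}\label{L3.3}
Assume (\ref{3.3}). Let $\sigma:=r-\bt\ge0$ and $\phi_i:=i^{-\sigma}\psi_i$. Let
\begin{equation}\label{3.5}
f(x)=\sum_{\bi\in\N^d}a_\bi\,\phi_{i_1}(x_1)\cdots\phi_{i_d}(x_d),\qquad\sum_\bi a_\bi^2\le1,
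\end{equation}
with finitely many nonzero $a_\bi$. Then $f$ is a finite sum of functions $f_k$, $k\in\N_0^d$, such that $\rank f_k\le4^{d-1}2^{\nu(k)}$ and
\begin{equation}\label{3.6}
\Th_m(f_k)_p\ll2^{-r\|k\|_1}\left(\frac{2^{\nu(k)}}{m+1}\right)^{1/2},\qquad m=0,1,\dots.
\end{equation}
For $d=2$ we have in addition
\begin{equation}\label{3.7}
\|f_k\|_p\ll2^{-r\|k\|_1+\bt\nu(k)}.
\end{equation}
\end{Lemma}
\begin{proof}
For $j=1,\dots,d$ and $i\in\N$ let $\mu_j(i):=\sum_{\bi:\,i_j=i}a_\bi^2$. Partition $\N$ into the sets
$$
E_{j,l}:=\{i:\ 2^{-l-1}<\max(\mu_j(i),1/i)\le2^{-l}\},\qquad l=0,1,\dots.
$$
If $i\in E_{j,l}$, then $\mu_j(i)>2^{-l-1}$ or $i<2^{l+1}$. Since $\sum_i\mu_j(i)\le1$, we have
\begin{equation}\label{3.8}
|E_{j,l}|\le2^{l+2};\qquad i\ge2^l\ \text{ and }\ \mu_j(i)\le2^{-l}\quad\text{for }i\in E_{j,l}.
\end{equation}
Let $f_k$ be the part of the sum (\ref{3.5}) with $\bi\in E_{1,k_1}\times\dots\times E_{d,k_d}$.

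Fix $k$ and write $E_j:=E_{j,k_j}$. By symmetry we may assume that $k_d=\|k\|_\infty$. Grouping the terms with the same $i_1,\dots,i_{d-1}$, we get
$$
\rank f_k\le|E_1|\cdots|E_{d-1}|\le4^{d-1}2^{\nu(k)}.
$$

Let $\ep_j(i)$, $j<d$, $i\in E_j$, be independent symmetric random signs. Put
$$
b_i:=\sum_{i_1\in E_1,\dots,i_{d-1}\in E_{d-1}}a_{i_1,\dots,i_{d-1},i}\,\ep_1(i_1)\cdots\ep_{d-1}(i_{d-1}),\qquad i\in E_d,
$$
$$
u_j:=\sum_{i\in E_j}\ep_j(i)\phi_i,\qquad v:=\sum_{i\in E_d}b_i\phi_i,\qquad
g(x):=u_1(x_1)\cdots u_{d-1}(x_{d-1})v(x_d).
$$
Every value of $g$ has rank at most one, and $\E g=f_k$ by the orthogonality of the signs. Note that $1/p-\sigma=1/2-r$. By (\ref{3.3}) and (\ref{3.8}), for every choice of signs,
$$
\|u_j\|_p\ll2^{-\sigma k_j}2^{k_j/p}=2^{(1/2-r)k_j}.
$$
Khintchine's inequality, applied successively to the $d-1$ families of signs together with Minkowski's inequality, gives
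\begin{equation}\label{3.9}
\E|b_i|^{p_1}\ll\mu_d(i)^{p_1/2}\le2^{-k_dp_1/2}.
\end{equation}
By the first inequality in (\ref{3.4}) and by (\ref{3.8}),
\begin{equation}\label{3.10}
\begin{split}
(\E\|v\|_p^2)^{1/2}&\ll2^{-\sigma k_d}|E_d|^{1/p-1/p_1}\Big(\sum_{i\in E_d}\E|b_i|^{p_1}\Big)^{1/p_1}\\
&\ll2^{(1/p-\sigma-1/2)k_d}=2^{-rk_d}.
\end{split}
\end{equation}
The norm of $g$ is the product of the norms of its factors. Therefore
$$
(\E\|g\|_p^2)^{1/2}\ll2^{-r\|k\|_1}2^{\nu(k)/2},
$$
and (\ref{3.6}) follows from Lemma \ref{L3.2}.

Let $d=2$, so that $\nu(k)=k_1$. Write $f_k=\sum_{i\in E_1}\phi_i(x_1)G_i(x_2)$ with $G_i:=\sum_{i'\in E_2}a_{i,i'}\phi_{i'}$. Then $v=\sum_i\ep_1(i)G_i$ and $\sum_iG_i^2=\E v^2$. The second inequality in (\ref{3.4}), applied in $x_1$, and Minkowski's inequality give
$$
\|f_k\|_p\ll2^{-\sigma k_1}\|(\E v^2)^{1/2}\|_p\le2^{-\sigma k_1}(\E\|v\|_p^2)^{1/2}.
$$
Together with (\ref{3.10}) this is (\ref{3.7}).
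\end{proof}

Since $\nu(k)\le\|k\|_1/\al$, the bound (\ref{3.6}) implies (\ref{3.1}) with $\gamma=1/2$. The condition $1/2<\al r$ means that $r>\frac{d-1}{2d}$. Thus Lemmas \ref{L3.1} and \ref{L3.3} yield the following statement.

\begin{Theorem}\label{T3.1}
Let $2<p<\infty$, $r\ge\bt$ and $r>\frac{d-1}{2d}$. Assume (\ref{3.3}). Then every $f$ of the form (\ref{3.5}) satisfies $\Th_M(f)_p\ll(M+1)^{-\al r}$, $M\ge0$.
\end{Theorem}

We now turn to periodic functions. The standard facts on trigonometric polynomials and on the classes $W^r_q$ that are used below can be found in \cite{Tb} and \cite{DTU}. Let $\V_N$ be the de la Vall\'ee Poussin kernel. It has order $2N-1$, its Fourier coefficients equal $1$ on $[-N,N]$, and $|\V_N(x)|\ll N(1+N|x|)^{-2}$ for $|x|\le\pi$. For $s\in\N_0$ and integers $0\le h<2^{s+2}$ put
$$
z_{s,h}:=2\pi h2^{-s-2},\qquad V_{s,h}(x):=2^{-s-2}\V_{2^s}(x-z_{s,h}).
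$$
The decay of $\V_N$ implies
\begin{equation}\label{3.11}
\sum_h|V_{s,h}(x)|\ll1,\qquad\|V_{s,h}\|_1\ll2^{-s}.
\end{equation}
For vectors $s$ and $h$ let $z_{s,h}:=(z_{s_1,h_1},\dots,z_{s_d,h_d})$. Let $T_s$ be the space of trigonometric polynomials of order at most $2^{s_j}$ in $x_j$, $j=1,\dots,d$. For $t\in T_s$ we have the sampling formula and the Marcinkiewicz inequality:
\begin{equation}\label{3.12}
t(x)=\sum_ht(z_{s,h})\prod_{j=1}^dV_{s_j,h_j}(x_j),
\end{equation}
\begin{equation}\label{3.13}
\sum_h|t(z_{s,h})|^q\ll2^{\|s\|_1}\|t\|_q^q,\qquad1\le q<\infty.
\end{equation}
Number the univariate pairs $(s,h)$ by $i:=2^{s+2}+h-3$. This is a bijection onto $\N$, and $2^s\le i<2^{s+3}$.

\begin{Lemma}\label{L3.4}
The system $\psi_i:=2^{s/p}V_{s,h}$ satisfies (\ref{3.3}).
\end{Lemma}
\begin{proof}
For a finite set $E$ of pairs put $y_s:=\sum_{h:(s,h)\in E}|V_{s,h}|$ and $Y:=\sum_s2^sy_s$. By (\ref{3.11}) we have $y_s\ll\min(1,2^{-s}Y)$ and $\|Y\|_1\ll|E|$. Hence, at every point,
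$$
\sum_{i\in E}|\psi_i|=\sum_s2^{s/p}y_s\ll\sum_s2^{s/p}\min(1,2^{-s}Y)\ll Y^{1/p}.
$$
Taking the $L_p$ norm completes the proof.
\end{proof}

As usual, $\de_s(f)$, $s\in\N_0^d$, denotes the part of the Fourier series of $f$ with frequencies $[2^{s_j-1}]\le|l_j|<2^{s_j}$, $j=1,\dots,d$.

\medskip
\noindent{\bf Proof of Theorem \ref{T1.1} for $p<\infty$.}
By Parseval's identity the class $W^r_2$ is equivalent, up to constant factors, to the class defined by
\begin{equation}\label{3.14}
\sum_s2^{2r\|s\|_1}\|\de_s(f)\|_2^2\le1.
\end{equation}
Let $f$ satisfy (\ref{3.14}). Since $r\ge\bt$, we have $f\in L_p$, and the sums $\sum_{\|s\|_\infty\le L}\de_s(f)$ converge to $f$ in $L_p$ as $L\to\infty$. So we may assume that $f$ is a trigonometric polynomial. Apply (\ref{3.12}) to each $\de_s(f)\in T_s$. With the system of Lemma \ref{L3.4}, this gives an expansion as in (\ref{3.5}) with the coefficients
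$$
a_\bi=(i_1\cdots i_d)^\sigma2^{-\|s\|_1/p}\de_s(f)(z_{s,h}),
$$
where $i_j$ is the number of the pair $(s_j,h_j)$. By (\ref{3.13}),
$$
\sum_\bi a_\bi^2\ll\sum_s2^{2(\sigma-1/p+1/2)\|s\|_1}\|\de_s(f)\|_2^2=\sum_s2^{2r\|s\|_1}\|\de_s(f)\|_2^2\le1.
$$
The upper bound now follows from Theorem \ref{T3.1}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{T1.2}(b).}
We may assume that $q>2$. We reduce this case to $q=2$ by a standard interpolation argument, which we write out explicitly. Put
$$
\theta:=(1/q-1/p)/\bt\in(0,1),\qquad r_0:=r/\theta.
$$
Then $r_0\ge\bt$ and $r_0>\frac{d-1}{2d}$. We use two forms of the Littlewood--Paley theorem. First, for $f\in W^r_q$ the function
$$
S:=\Big(\sum_s2^{2r\|s\|_1}|\de_s(f)|^2\Big)^{1/2}
$$
satisfies $\|S\|_q\ll1$. Second, by duality, $\|\sum_s\de_s(g_s)\|_p\ll\|(\sum_s|g_s|^2)^{1/2}\|_p$ for arbitrary functions $g_s$.

Let $\tau>0$, and let $\chi_s$ be the indicator of the set $\{x:\tau2^{r\|s\|_1}<S(x)^{1-q/p}\}$. Write $f=f^0+f^1$, where
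$$
f^0:=\sum_s\de_s\big(\chi_s\de_s(f)\big),\qquad f^1:=\sum_s\de_s\big((1-\chi_s)\de_s(f)\big).
$$
If $\chi_s(x)=0$ and $S(x)>0$, then $1\le\tau2^{r\|s\|_1}S(x)^{q/p-1}$. Therefore
$$
\|f^1\|_p\ll\|\tau S^{q/p}\|_p\ll\tau.
$$
Next, $(1-q/p)(1/\theta-1)=q/2-1$. So $\chi_s(x)=1$ implies $2^{(r_0-r)\|s\|_1}\le\tau^{1-1/\theta}S(x)^{q/2-1}$, and
$$
\sum_s2^{2r_0\|s\|_1}\|\de_s(f^0)\|_2^2\le\sum_s2^{2r_0\|s\|_1}\|\chi_s\de_s(f)\|_2^2\le\tau^{2-2/\theta}\|S\|_q^q.
$$
Applying Theorem \ref{T1.1} with smoothness $r_0$ to $f^0$, we obtain
$$
\Th_M(f)_p\ll\tau+\tau^{1-1/\theta}M^{-\al r/\theta}.
$$
It remains to take $\tau=M^{-\al r}$. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{T1.4}.}
As in the proof of Theorem \ref{T1.1}, it suffices to consider $f$ of the form (\ref{3.5}). Take the decomposition from Lemma \ref{L3.3}. Put $\nu:=\min(k_1,k_2)$ and $w:=|k_1-k_2|$. Each pair $(\nu,w)$ corresponds to at most two $k$. The bounds (\ref{3.6}) and (\ref{3.7}) become
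$$
\Th_m(f_k)_p\ll2^{(1/2-2r)\nu-rw}(m+1)^{-1/2},\qquad\|f_k\|_p\ll2^{-(2r-\bt)\nu-rw}.
$$
Let $2^n\le M^{p/2}<2^{n+1}$ and $\kappa:=\min(r,1/2-2r)>0$. Set $m_k:=[cM2^{-\kappa(n-\nu+w)}]$ for $\nu\le n$ and $m_k:=0$ for $\nu>n$. For a small constant $c>0$ we have $\sum_km_k\le M$. Use the first bound for $\nu\le n$ and the second for $\nu>n$. Summing the geometric series, we get
$$
\Th_M(f)_p\ll M^{-1/2}2^{(1/2-2r)n}+2^{-(2r-\bt)n}\asymp M^{-\frac p2(2r-\bt)}.
$$
The lower bound is Lemma \ref{L2.1}. \qed

\section{Upper bounds in the uniform norm}

\noindent{\bf Proof of Theorem \ref{T1.3}.}
The lower bound was proved in Section 2. For the upper bound we consider three cases.

\emph{The case $q=2$, $2d<p<\infty$.} Let $\Omega=\N$ with the counting measure, and let $\psi_i$ be the indicator of the point $i$. Then (\ref{3.3}) is obvious. Since $p>2d$, we have $\bt>\frac{d-1}{2d}$, so Theorem \ref{T3.1} applies with $r=\bt$ and $\sigma=0$. We extend $a$ by zero to $\N^d$ and restrict the approximant to the original box. For each $m\ge0$ this gives a tensor $b$ with
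\begin{equation}\label{4.1}
\rank b\le m,\qquad\|a-b\|_{\ell_p}\le C_1(m+1)^{-\al\bt}\|a\|_{\ell_2},\qquad C_1=C_1(d,p).
\end{equation}

\emph{The case $q=2$, $p=\infty$.} We truncate the error and iterate. This device is well known; it is used, for instance, in \cite{LV} to construct Kashin representations.

Take $b$ from (\ref{4.1}) with the exponent $u:=2d+1$ in place of $p$. Let
$$
\tau:=\lambda(m+1)^{-\al/2}\|a\|_{\ell_2}.
$$
Write $a-b=e+a'$, where $a'$ consists of the entries of $a-b$ that exceed $\tau$ in absolute value. For $a\ne0$ we have
$$
\|a'\|_{\ell_2}^2\le\tau^{2-u}\|a-b\|_{\ell_u}^u\le C_1^u\lambda^{2-u}\|a\|_{\ell_2}^2,
$$
because the powers of $m+1$ cancel. Choose $\lambda=\lambda(d)$ so that $C_1^u\lambda^{2-u}\le1/16$. Thus, for every $m\ge0$, every tensor has a decomposition $a=b+e+a'$ with
\begin{equation}\label{4.2}
\rank b\le m,\qquad\|e\|_{\ell_\infty}\le\lambda(m+1)^{-\al/2}\|a\|_{\ell_2},\qquad\|a'\|_{\ell_2}\le\tfrac14\|a\|_{\ell_2}.
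\end{equation}

Let $\|a\|_{\ell_2}\le1$ and $a^0:=a$. Put $m_l:=[M2^{-l-1}]$, $l\ge0$. Then $\sum_lm_l\le M$ and $m_l+1\ge(M+1)2^{-l-1}$. Applying (\ref{4.2}) repeatedly, we obtain $a^l=b^l+e^l+a^{l+1}$ with $\rank b^l\le m_l$ and $\|a^l\|_{\ell_2}\le4^{-l}$. Since $\al/2\le1$,
$$
\|e^l\|_{\ell_\infty}\le\lambda2^{l+1}4^{-l}(M+1)^{-\al/2}.
$$
Stop at the first $L$ with $2^L\ge M+1$. The tensor $\sum_{l<L}b^l$ has rank at most $M$, and
$$
\Big\|a-\sum_{l<L}b^l\Big\|_{\ell_\infty}\le\sum_{l<L}\|e^l\|_{\ell_\infty}+4^{-L}\le(4\lambda+1)(M+1)^{-\al/2}.
$$

\emph{The case $q>2$.} For $q=p$ the zero approximant suffices. Let $q<p$, $\|a\|_{\ell_q}\le1$ and $\tau:=(M+1)^{-\al/q}$. Let $a'$ consist of the entries of $a$ that exceed $\tau$ in absolute value. Then $\|a-a'\|_{\ell_p}\le\tau^{1-q/p}$ and $\|a'\|_{\ell_2}\le\tau^{1-q/2}$. By the previous cases,
$$
\Th_M(a)_{\ell_p}\ll\tau^{1-q/p}+\tau^{1-q/2}(M+1)^{-\al\bt}=2(M+1)^{-\al(1/q-1/p)}.
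$$
This completes the proof. \qed

\medskip
With $q=2$, the next lemma strengthens Lemma 3.1 of \cite{BT}, where $p<\infty$ and the exponent is $1$ instead of $\al/2$.

\begin{Lemma}\label{L4.1}
Let $t\in T_s$. Then $\rank t\le4^{d-1}2^{\nu(s)}$, and for $2\le q<\infty$
$$
\Th_m(t)_\infty\ll\left(\frac{2^{\|s\|_1/\al}}{m+1}\right)^{\al/q}\|t\|_q,\qquad m=0,1,\dots.
$$
\end{Lemma}
\begin{proof}
Consider the linear map $a\mapsto\sum_ha_h\prod_jV_{s_j,h_j}(x_j)$ on tensors of size $2^{s_1+2}\times\dots\times2^{s_d+2}$. It does not increase the rank. By (\ref{3.11}) its norm from $\ell_\infty$ to $L_\infty$ is at most $C(d)$. By (\ref{3.12}) it takes the tensor $a_h:=t(z_{s,h})$ to $t$. Every tensor of this size has rank at most $4^{d-1}2^{\nu(s)}$. Finally, $\|a\|_{\ell_q}\ll2^{\|s\|_1/q}\|t\|_q$ by (\ref{3.13}), and we apply Theorem \ref{T1.3} with $p=\infty$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T1.2}(a), (c) and of Theorem \ref{T1.1} for $p=\infty$.}
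Let ${\mathcal A}_0:=1$, ${\mathcal A}_1:=\V_1-1$ and ${\mathcal A}_l:=\V_{2^{l-1}}-\V_{2^{l-2}}$ for $l\ge2$. Let $A_s(f)\in T_s$ be the convolution of $f$ with $\prod_j{\mathcal A}_{s_j}(x_j)$. It is known (see \cite{Tb}) that
\begin{equation}\label{4.3}
f=\sum_sA_s(f),\qquad\|A_s(f)\|_q\ll2^{-r\|s\|_1}\qquad\text{for }f\in W^r_q,\ 1\le q\le\infty.
\end{equation}
We apply Lemma \ref{L3.1} to $f_s:=A_s(f)$. The bound for the rank is given by Lemma \ref{L4.1}. In case (a), relation (\ref{4.3}) implies (\ref{3.1}) with $\gamma=0$. In case (c), relation (\ref{4.3}) and Lemma \ref{L4.1} imply (\ref{3.1}) with $\gamma=\al/q$, and $\gamma<\al r$ since $r>1/q$. In both cases $\Th_M(f)_p\ll M^{-\al r}$. Theorem \ref{T1.1} for $p=\infty$ is case (c) with $q=2$. \qed

\section{Constructive realization of the upper bounds}

The proof of Theorem \ref{T1.1} for $p<\infty$ amounts to the following deterministic procedure.

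(1) Replace $f$ by a partial Fourier sum that is within $M^{-\al r}$ of it in $L_p$. Compute the coefficients $a_\bi$ from the values of $\de_s(f)$ on the grids.

(2) Compute the numbers $\mu_j(i)$, the sets $E_{j,l}$ and the blocks $f_k$ of Lemma \ref{L3.3}. Define $m_k$ as in Lemma \ref{L3.1}.

(3) If $m_k=0$, discard $f_k$. If $m_k\ge4^{d-1}2^{\nu(k)}$, keep $f_k$. Otherwise replace $f_k$ by the result of $m_k$ greedy steps of Lemma \ref{L3.2}.

For $p=\infty$ we apply steps (2) and (3), within the iteration (\ref{4.2}), to the tensors of values of $A_s(f)$ that receive a nonzero number of terms.

The search in a greedy step can be restricted to an explicit set of size polynomial in $M$. Since $p_1$ is even, the identity $\E g=f_k$ and the bound (\ref{3.9}) involve only moments of order at most $p_1$ of each family $\{\ep_j(i)\}_{i\in E_j}$. So it is enough that the $d-1$ families be independent of each other and that the signs within a family be $p_1$-wise independent. We use a standard construction of such signs (cf.\ \cite{ABI}). Identify $E_j$ with a subset of the field with $2^{k_j+2}$ elements, fix a nonzero ${\mathbb F}_2$-linear functional $\Lambda_j$ on this field, and put
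$$
\ep_j(i):=(-1)^{\Lambda_j(Q_j(i))},
$$
where $Q_j$ is uniformly distributed over the polynomials of degree less than $p_1$. By Lagrange interpolation these signs are symmetric and $p_1$-wise independent. The function $g$ now takes $\ll2^{p_1\nu(k)}$ values. If $m_k\ge1$, then $D(k)\le n/\kappa$ in the notation of Lemma \ref{L3.1}, and so $\nu(k)\le(1+1/\kappa)n$. Hence each greedy step chooses among $\ll M^C$ explicitly given products, where $C=C(d,p,r)$.

Finally, for $r>\bt$ the Nikol'skii inequality gives $\|\de_s(f)\|_p\ll2^{-(r-\bt)\|s\|_1}$. Therefore step (1) needs only polynomially many Fourier coefficients. In the limiting case $r=\bt$ their number depends on $f$, but the error bound does not.

\begin{thebibliography}{99}

\bibitem{ABI} N. Alon, L. Babai and A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, J. Algorithms 7 (1986), 567--583.

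\bibitem{BCL} K. Ball, E. Carlen and E. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, Invent. Math. 115 (1994), 463--482.

\bibitem{BT} D. Bazarkhanov and V. Temlyakov, Nonlinear tensor product approximation of functions, J. Complexity 31 (2015), 867--884; arXiv:1409.1403. The numbering of statements refers to the arXiv version.

\bibitem{Bu} S. Budzinskiy, Entrywise tensor-train approximation of large tensors via random embeddings, arXiv:2403.11768.

\bibitem{DGDS} M. Donahue, L. Gurvits, C. Darken and E. Sontag, Rates of convex approximation in non-Hilbert spaces, Constr. Approx. 13 (1997), 187--220.

\bibitem{DTU} D. D\~ung, V. Temlyakov and T. Ullrich, Hyperbolic Cross Approximation, Birkh\"auser, 2018; arXiv:1601.03978.

\bibitem{LV} Yu. Lyubarskii and R. Vershynin, Uncertainty principles and vector quantization, IEEE Trans. Inform. Theory 56 (2010), 3491--3501.

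\bibitem{M} Yu. Malykhin, Matrix and tensor rigidity and $L_p$-approximation, J. Complexity 72 (2022), 101651; arXiv:2010.14801. The numbering of statements refers to the arXiv version.

\bibitem{P} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Exp. V, \'Ecole Polytechnique, Palaiseau, 1981.

\bibitem{SS} N. Srebro and A. Shraibman, Rank, trace-norm and max-norm, in: Learning Theory (COLT 2005), Springer, 2005, 545--560.

\bibitem{T87} V.N. Temlyakov, Estimates of the best bilinear approximations of functions of two variables and some of their applications, Mat. Sb. 134 (1987), 93--107.

\bibitem{T88} V.N. Temlyakov, Estimates of best bilinear approximations of periodic functions, Trudy Mat. Inst. Steklov 181 (1988), 250--267.

\bibitem{T98} V.N. Temlyakov, The best $m$-term approximation and greedy algorithms, Adv. Comput. Math. 8 (1998), 249--265.

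\bibitem{Tb} V. Temlyakov, Multivariate Approximation, Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
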